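\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{How Much Proof Do MIMO Graph Convolutions Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layers of graph neural networks usually map several input channels to several output channels. Roth and Liebig showed that the graph convolution in this multi-input multi-output (MIMO) setting can be written both as a sum over computational graphs and with one linear map per pair of nodes. Their proof passes through vectorization, a block matrix and Kronecker products. We observe that the two forms are the two orders of evaluating one double sum. We also reprove their injectivity and linear independence guarantees for localized MIMO graph convolutions, replacing a lemma and two separate arguments by one Gram determinant. This identifies exactly the degenerate inputs on which the guarantees fail. It also extends linear independence from pairs to families of up to $\min(K,c)$ nodes, for $K$ computational graphs and $c$ output channels.
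\end{abstract}

\section{Introduction}

Many graph neural networks are built from a convolution that is defined as a product in the graph Fourier domain~\cite{hammond,bruna}. The usual definition has one input and one output channel. Roth and Liebig~\cite{rl} apply it directly to multi-channel signals. Their main theorem~\cite[Theorem~1]{rl} gives two closed forms for the resulting MIMO graph convolution (MIMO-GC). Restricting these forms to neighborhoods leads to their localized MIMO graph convolution (LMGC). For almost all parameters, they state that an LMGC is injective on multisets and that, with at least two computational graphs, it produces linearly independent representations~\cite[Propositions~3 and~4]{rl}.

The earlier derivations of the closed forms that we know of split the filter into its scalar channel pairs and then reassemble it~\cite{balcilar,rl,roth26}. Both steps can be omitted. Similarly, the original proofs of the two guarantees treat feature transformations and edge weights in separate stages. Choosing them together reduces both guarantees to evaluating one polynomial at one point. We use no result of~\cite{rl}. This note contributes the following:

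\begin{itemize}
\item A proof of the main theorem of~\cite{rl}, in full generality, by a single application of the distributive law (Section~\ref{sec:mimo}).
\item One short argument for both guarantees on LMGCs, which also covers larger families of nodes (Section~\ref{sec:lmgc}).
\item The exact hypotheses of these guarantees. As printed, they include some degenerate instances that fail for every choice of parameters. We prove all the others (Section~\ref{sec:lmgc}).
\end{itemize}

\section{Preliminaries}

Consider an undirected graph on $n$ nodes. Let the columns of $U\in\R^{n\times n}$ be an orthonormal eigenbasis of its Laplacian. A signal $X\in\R^{n\times d}$ assigns a feature vector $x_j=X_{j,:}\in\R^d$ to node $j$. As in~\cite{rl}, a row extracted from a signal is read as a column vector. A filter $\Theta\in\R^{n\times c\times d}$ assigns a matrix $\Theta_j\in\R^{c\times d}$ to node $j$. We write $[r]=\{1,\dots,r\}$, and $e_1,\dots,e_c$ for the standard basis of $\R^c$.

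\subsection{Graph Convolutions}

The graph Fourier transform $F=U^T$ and its inverse $U$ act on the node index, so
\[
F(X)_k=\sum_{j=1}^n U_{j,k}\,x_j\in\R^d,
\qquad
F(\Theta)_k=\sum_{j=1}^n U_{j,k}\,\Theta_j\in\R^{c\times d}.
\]
On graphs, the convolution theorem serves as the definition of convolution. One multiplies the transforms at each frequency $k$ and transforms back:
\begin{equation}\label{eq:def}
(\Theta*X)(i)=\sum_{k=1}^n U_{i,k}\,F(\Theta)_k\,F(X)_k\in\R^c .
\end{equation}
This is row $i$ of the expression $U(F(\Theta)\odot F(X))$ from which the proof in~\cite{rl} starts, where $\odot$ is the matrix--vector product at each frequency.

\section{MIMO Graph Convolution}\label{sec:mimo}

We begin with the main theorem, whose content is unchanged.

\begin{theorem}[MIMO-GC; Theorem~1 of~\cite{rl}]\label{thm:mimo}
Let $X\in\R^{n\times d}$ and $\Theta\in\R^{n\times c\times d}$. Put
\[
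A^{(k)}=U_{:,k}(U_{:,k})^T,\qquad
W^{(k)}=(F(\Theta)_k)^T,\qquad
W_{(i,j)}=\Big(\sum_{k=1}^n U_{i,k}U_{j,k}W^{(k)}\Big)^T .
\]
Then every node $i$ satisfies
\begin{equation}\label{eq:forms}
(\Theta*X)(i)=\Big[\sum_{k=1}^n A^{(k)}XW^{(k)}\Big]_{i,:}=\sum_{j=1}^n W_{(i,j)}\,x_j .
\end{equation}
\end{theorem}

Complete proofs are in Appendix~\ref{app}. The output at node $i$ has one term for each sender $j$ and each frequency $k$. Grouping the terms by frequency gives the first form, and grouping them by sender gives the second.

\paragraph{What Is Removed}
The proof in~\cite{rl} vectorizes $X$ and arranges the transformed filter as an $nc\times nd$ matrix of diagonal blocks. It decomposes this matrix into Kronecker products, multiplies by two further Kronecker products, and undoes the vectorization. Our proof has none of these steps and introduces no auxiliary object or channel index.

\section{Localized MIMO Graph Convolutions}\label{sec:lmgc}

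An LMGC keeps the second form in~\eqref{eq:forms}, but sums only over neighbors and replaces the products $U_{i,k}U_{j,k}$ by free coefficients. To obtain a function on multisets, we index the coefficients by pairs of features, as in~\cite[Lemma~2]{rl}. Coefficients indexed by edges are treated in Example~\ref{ex:edges}.

\begin{definition}[LMGC~\cite{rl}]
Let $\gX\subset\R^d$ be countable and $K\ge1$. The parameters are matrices $W^{(1)},\dots,W^{(K)}\in\R^{d\times c}$ and scalars $\alpha_k^{(x,y)}$ for $k\in[K]$ and $x,y\in\gX$. A node with feature $x\in\gX$ and a finite multiset $M$ of neighboring features from $\gX$ receives the representation
\[
f(x,M)=\sum_{y\in M}\sum_{k=1}^K\alpha_k^{(x,y)}\,(W^{(k)})^Ty\in\R^c ,
\]
where the outer sum counts multiplicities.
\end{definition}

There may be countably many parameters, so \emph{almost every} (a.e.) refers to the product of standard Gaussian measures. For finitely many parameters, this agrees with the Lebesgue notion. The proofs apply equally to any distribution under which each finite set of parameters has a joint density.

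\paragraph{Counting Messages}
An LMGC is linear in the number of messages of each type. Let $\gT$ be a countable set of \emph{types}, where each type $t$ has a fixed nonzero vector $z_t\in\R^d$ and its own coefficients $\alpha_1^t,\dots,\alpha_K^t$. For a finitely supported vector $m\colon\gT\to\R$, set
\begin{equation}\label{eq:L}
L(m)=\sum_{t\in\gT}m(t)\sum_{k=1}^K\alpha_k^t\,(W^{(k)})^Tz_t .
\end{equation}
To recover $f$, take $\gT=\gX\times(\gX\setminus\{0\})$ and $z_{(x,y)}=y$. The \emph{count vector} $m_{x,M}$ has the multiplicity of $y$ in $M$ at position $(x,y)$, and vanishes at all types whose first entry is not $x$. Then
\begin{equation}\label{eq:factor}
f(x,M)=L(m_{x,M}).
\end{equation}

\paragraph{Theoretical Properties}
Both guarantees are instances of the following statement, in which linear independence is over $\R$.

\begin{theorem}[Independent Counts Stay Independent]\label{thm:generic}
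For a.e.\ choice of parameters, the following holds simultaneously for all $1\le r\le\min(K,c)$ and all finitely supported $m_1,\dots,m_r\colon\gT\to\Z$. If $m_1,\dots,m_r$ are linearly independent, then so are $L(m_1),\dots,L(m_r)$.
\end{theorem}

The idea is to let the $k$-th computational graph write the inner product with $m_k$ into output channel $k$. The outputs then form a Gram matrix. The case $r=1$, applied to a difference of count vectors, gives the first guarantee.

\begin{proposition}[Injectivity; cf.\ Proposition~3 of~\cite{rl}]\label{prop:inj}
Let $K\ge1$. For a.e.\ choice of parameters, any two inputs satisfy $f(x,M)=f(x',M')$ if and only if $m_{x,M}=m_{x',M'}$. In particular, $f$ is injective on the pairs $(x,M)$ with $M\ne\emptyset$ and $0\notin M$.
\end{proposition}

The case $r=2$ gives the second.

\begin{proposition}[Linear Independence; cf.\ Proposition~4 of~\cite{rl}]\label{prop:ind}
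Let $K,c\ge2$. For a.e.\ choice of parameters, any two outputs $f(x,M)$ and $f(x',M')$ are linearly independent if and only if $m_{x,M}$ and $m_{x',M'}$ are. For nonempty multisets of nonzero features, this means that $x\neq x'$ or that the multiplicities in $M$ and $M'$ are not proportional.
\end{proposition}

The statements in~\cite{rl} do not exclude empty multisets, zero features or $c=1$, and the second one excludes only integer multiples. These cases need attention:

\begin{example}[Degenerate Inputs]
For all parameters, $f(x,\emptyset)=0$ for every $x$, and adding a zero vector to $M$ leaves $f(x,M)$ unchanged. For $c=1$, no two outputs are independent. Finally, $3f(x,\ms{y,y})=2f(x,\ms{y,y,y})$, although neither multiset is an integer multiple of the other.
\end{example}

By~\eqref{eq:factor}, equal count vectors always give equal outputs, and dependent count vectors always give dependent outputs. Hence every instance of the original statements that our propositions leave out fails for \emph{all} parameters.

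\begin{example}[Coefficients Indexed by Edges]\label{ex:edges}
Fix a graph with features $x_j$, and give each ordered pair $(i,j)$ of adjacent nodes its own coefficients. Take as types the pairs with $x_j\ne0$, and put $z_{(i,j)}=x_j$. The count vector of node $i$ is the indicator of the types $(i,\cdot)$. Nodes with at least one nonzero neighbor thus have nonzero count vectors with disjoint supports. By Theorem~\ref{thm:generic}, for a.e.\ choice of parameters their outputs are pairwise distinct, and any $r\le\min(K,c)$ of them are linearly independent.
\end{example}

\begin{example}[Sharpness]
Take $\min(K,c)+1$ inputs $(x,\ms{y})$ with distinct features $x$ and a common $y\ne0$. Their count vectors are independent. Their outputs lie in the span of the $K$ vectors $(W^{(k)})^Ty\in\R^c$ and are therefore dependent. So the range of $r$ in Theorem~\ref{thm:generic} cannot be enlarged in general.
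\end{example}

\paragraph{What Is Removed}
The proofs in~\cite{rl} consist of a lemma on generic feature transformations, a kernel argument on generic coefficients, and a proof by contradiction that compares a proportionality constant across the $K$ computational graphs. That constant may depend on the parameters and ranges over an uncountable set, so a countable union of null sets does not directly account for it. A determinant rules out all such constants at once.

\section{Related Work}

\paragraph{Graph Convolutions}
Bruna et al.~\cite{bruna} use one spectral filter for each pair of channels. Balcilar et al.~\cite[Theorem~1 and the discussion after it]{balcilar} already rewrite that layer in the first form of~\eqref{eq:forms}. Theirs is the closest and simplest earlier derivation that we know. It expands each scalar filter, extracts the coefficients from the diagonal matrices, and regroups the channels into matrix products. It rests on distributivity, as ours does. To obtain Theorem~\ref{thm:mimo} from it, one must also identify~\eqref{eq:def} with the channel-wise layer and derive the second form. Roth's later treatment~\cite[Section~4.4.2]{roth26} again uses vectorization and Kronecker products. Vasileiou et al.~\cite{vasileiou} take the first form, with matrices depending on the eigenvalues, as a definition.

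Writing a graph convolution node by node as in~\eqref{eq:def} is standard for scalar signals~\cite{shuman}, and Caputo~\cite{caputo} extends that convolution to scalar filters and vector-valued signals. We claim no new technique for Theorem~\ref{thm:mimo}. The simplification is that the scalar expansion works unchanged for matrix-valued filters and yields both forms.

\paragraph{Injective Aggregation}
Xu et al.~\cite{xu} construct injective sum aggregators on countable feature sets. Amir et al.~\cite{amir} prove injectivity for almost all parameters of networks with analytic non-polynomial activations. Bravo et al.~\cite{bravo} separate multisets through features that are linearly independent over $\mathbb{Q}$. The case $r=1$ of Theorem~\ref{thm:generic} applies these ideas to LMGC messages.

\paragraph{Multiple Computational Graphs}
Roth et al.~\cite{split} give lower bounds on the rank of node representations in terms of weighted in-degrees, for fixed edge weights and generic features and transformations. In Theorem~\ref{thm:generic}, the features are fixed and the edge weights are generic. Certifying a generic rank by one nonzero evaluation of a determinant is classical; see, e.g., Lov\'asz~\cite{lovasz}. What we add is the formulation through count vectors and the parameter choice that produces their Gram matrix.

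\section{Conclusion}

The two closed forms of the MIMO-GC are two groupings of one sum. Injectivity and linear independence of LMGCs are the cases $r=1$ and $r=2$ of one determinant argument. Like the original guarantees, ours concern freely chosen coefficients. A particular attention mechanism restricts the coefficients to a parametrized family and needs its own analysis.

\appendix

\section{Mathematical Details}\label{app}

\subsection{Proof for Section~\ref{sec:mimo}}

\subsubsection*{Proof of Theorem~\ref{thm:mimo}}
\begin{proof}
By the definition~\eqref{eq:def},
\[
(\Theta*X)(i)=\sum_{k=1}^n U_{i,k}\,(W^{(k)})^T\sum_{j=1}^n U_{j,k}\,x_j
=\sum_{j,k=1}^n U_{i,k}U_{j,k}\,(W^{(k)})^Tx_j .
\]
For fixed $k$, the sum over $j$ is row $i$ of $A^{(k)}XW^{(k)}$, since $A^{(k)}_{i,j}=U_{i,k}U_{j,k}$. For fixed $j$, the sum over $k$ is $W_{(i,j)}x_j$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lmgc}}

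We use the standard fact that a nonzero real polynomial vanishes only on a Lebesgue null set. It follows from Fubini's theorem by induction on the number of variables: outside the null set where the leading coefficient in the last variable vanishes, there are only finitely many roots in that variable.

\subsubsection*{Proof of Theorem~\ref{thm:generic}}
\begin{proof}
There are countably many families $(m_1,\dots,m_r)$, so it suffices to treat one linearly independent family. Let $S$ be the finite union of their supports. The minor
\[
P=\det\big(L(m_a)_b\big)_{a,b\in[r]}
\]
on the first $r$ output channels is a polynomial in finitely many parameters, and the outputs are independent wherever $P\neq0$. It therefore suffices to find one such point.

Choose $w\in\R^d$ outside the finitely many hyperplanes $z_t^\perp$, $t\in S$. Since $r\le\min(K,c)$, we may set
\[
W^{(k)}=w\,e_k^T,\qquad \alpha_k^t=\frac{m_k(t)}{w^Tz_t}\qquad(k\in[r],\ t\in S),
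\]
and all other parameters to zero. Then $\alpha_k^t(W^{(k)})^Tz_t=m_k(t)\,e_k$ for these $k$ and $t$, so~\eqref{eq:L} gives
\[
L(m_a)_b=\sum_{t\in S}m_a(t)\,m_b(t)\qquad(a,b\in[r]).
\]
At this point, $P$ is the Gram determinant of the linearly independent vectors $m_1,\dots,m_r$, which is positive.
\end{proof}

For the remaining proofs, fix parameters for which the conclusion of Theorem~\ref{thm:generic} holds.

\subsubsection*{Proof of Proposition~\ref{prop:inj}}
\begin{proof}
By~\eqref{eq:factor}, $f(x,M)-f(x',M')=L(m_{x,M}-m_{x',M'})$. By the case $r=1$, this vanishes exactly when the count vectors agree. If $M\ne\emptyset$ and $0\notin M$, then the support of $m_{x,M}$ determines $x$, and its entries determine $M$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:ind}}
\begin{proof}
Independent count vectors give independent outputs by the case $r=2$. Dependent ones give dependent outputs because $L$ is linear. For nonempty multisets of nonzero features, both count vectors are nonzero. If $x\ne x'$, their supports are disjoint, so they are independent. If $x=x'$, they are dependent exactly when the multiplicities are proportional.
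\end{proof}

\end{document}
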